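# Doubly Robust Inference without Nuisance Rates, on Average over Many Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Double machine learning estimates an exposure effect consistently if either the exposure regression or the outcome regression is consistently estimated. Its confidence intervals need much more: the product of the two errors must be $o(n^{-1/2})$. We show that this requirement can be dropped when one exposure is related to $J\gg n$ outcomes. We work with bounded partially linear models in which the exposure and the errors are mutually independent given measured and latent covariates. The effects must not be aligned with the outcome residuals. For independent, centred effects of variance $\tau^2$ that are unrelated to the nuisance errors, this holds when $J\gg n^2\tau^2$. We construct intervals of length $O(n^{-1/2})$ from arbitrary machine learning predictions. The fraction of them that cover tends to the nominal level so long as one of the two nuisance estimators is consistent, at any rate, while the other may be any bounded function. This guarantee is uniform over data-generating laws, but it concerns the fraction of outcomes and not a prespecified one. A lower bound shows that, when $n\tau^2\to\infty$ and $J\ll n^2\tau^2$, no method attains the parametric rate from consistency alone.

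## 1. Introduction

Doubly robust estimators combine a regression for the exposure with a regression for the outcome. Their leading bias is a product of the two regression errors. This allows both regressions to be fitted by machine learning, provided that the product is $o(n^{-1/2})$ (Chernozhukov et al., 2018). If one learner is inconsistent, the estimator still converges, but its tests and intervals generally fail.

Dukes, Vansteelandt and Whitney (2024) call a test or interval *doubly robust* if it is asymptotically valid whenever one of the two nuisance parameters is consistently estimated. Following van der Laan (2014) and Benkeser et al. (2017), they construct such procedures for semiparametric regression. Their guarantees need convergence rates, along with conditions on certain auxiliary regressions. They also prove that their estimator can be non-regular when one learner is inconsistent. They conjecture that their pointwise guarantees cannot be made uniform, and ask whether non-regularity can be avoided with general learners.

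Later work has refined the conditions but has not removed the rates. Bonvini et al. (2024) and van der Laan, Luedtke and Carone (2024) need one learner to converge faster than $n^{-1/4}$, together with a smoothness or orthogonality condition on its error. Gu et al. (2026) and Gu (2026) avoid that extra condition by optimising over a known function class. They need the stochastic error of the class to be $o(n^{-1/4})$ and its approximation error to be suitably small. When only the sizes of the two errors are known, the product rate is optimal (Balakrishnan, Kennedy and Wasserman, 2023; Jin and Syrgkanis, 2024). For a single outcome, consistency alone therefore cannot give parametric-rate inference.

Many applications, however, relate one exposure to thousands of outcomes. Existing doubly robust theory for this setting imposes rate conditions on the nuisance estimators across the outcomes (Du, Zeng, Kennedy, Wasserman and Roeder, 2024). This raises three questions. Can the outcomes be used jointly to obtain valid inference from consistency alone? Can the guarantee be uniform? How many outcomes are needed?

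We answer these questions for inference on average over the outcomes, under the model and the non-alignment condition described in the abstract. Theorem 1 shows that the empirical distribution of our studentised estimators is asymptotically standard normal if either nuisance estimator is consistent. The learners are fitted once. They need no rate, function class or limiting value. Theorem 3 shows that, with consistent outcome regressions and homoscedastic errors, almost all of the intervals are asymptotically no longer than those of an oracle. Theorems 4 and 6 quantify the rate needed when there are fewer outcomes.

The closest methods come from the literature on unwanted variation in genomics. One of our two steps is generalised least squares with the Gram matrix of the outcomes. That idea appears in Capon (1969), Kang, Ye and Eskin (2008) and Gagnon-Bartsch, Jacob and Speed (2013), and is related to spectral deconfounding (Ćevid, Bühlmann and Meinshausen, 2020). Gerard and Stephens (2020) use a prior on the effects to separate them from confounding. Inferential theory in this area assumes a low-dimensional confounder or an accurately estimated embedding (Wang et al., 2017; McKennan and Nicolae, 2019; Du, Roeder and Wasserman, 2024). Abadie et al. (2024) obtain doubly robust inference in factor models under a product rate. With a consistent exposure regression, we place no restriction on the rank of the outcome errors.

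Our other step projects the estimated weights onto a convex set that contains the oracle weights. We take this device from the balancing literature (Athey, Imbens and Wager, 2018; Gu, 2026), but build the set from the outcomes instead of a function class. Removing the diagonal of a matrix to handle heteroscedastic noise is familiar from Zhang, Cai and Wu (2022).

## 2. Review of doubly robust estimators with many outcomes

We observe $n$ independent copies of $(L,A,Y_1,\dots,Y_J)$, where $L$ is a covariate vector and $A$ is a scalar exposure. Let $X=(L,Z)$, where $Z$ is unobserved and may be absent. The model is
$$
Y_j=\theta_jA+m_j(X)+\epsilon_j,\qquad A=g(X)+u,\qquad g(X)=\mathbb E(A\mid X). \tag{1}
$$
Without $Z$, each outcome follows a partially linear model. Including $Z$ allows the outcomes to be dependent given $L$. The number $J$ and the law $P$ may change with $n$, and $Pf$ denotes the expectation of $f$.

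Estimators $\hat g(L)$ and $\hat m_j(L)$ are obtained from an auxiliary sample and are treated as fixed. Write
$$
e_j=m_j-\hat m_j,\qquad V_j=Y_j-\theta_jA-\hat m_j(L)=e_j+\epsilon_j,
$$
$$
\delta_g^2=P(g-\hat g)^2,\qquad \delta_m^2=\frac1J\sum_jPe_j^2 .
$$
The standard estimator of $\theta_j$ sets the sample mean of $(A-\hat g)(Y_j-\theta_jA-\hat m_j)$ to zero. At the true $\theta_j$, this function has expectation $P\{(g-\hat g)e_j\}$, which is known as the *drift*.

**Example 1.** Let $f$ be bounded with $Pf^2=1$. Suppose that $g-\hat g=\delta_gf$ and that $e_j=\delta_mf$ for every $j$. Then every drift equals $\delta_g\delta_m$. If $\sqrt n\,\delta_g\delta_m\to\infty$, the bias dominates the standard error for every outcome, however large $J$ is.

## 3. Inference when one nuisance parameter is merely consistent

### 3.1 The average squared error of a weighted estimator

We use the same symbols for variables and for their vectors of $n$ sample values. Let $R$ and $V$ be the $n\times J$ matrices with columns $R_j=Y_j-\hat m_j(L)$ and $V_j$. Put
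$$
K=RR^\top/J,\qquad K_0=VV^\top/J,\qquad b=V\theta/J .
$$
A weight vector $w$ gives the estimators $w^\top R_j/w^\top A$. Their average squared error is $w^\top K_0w/(w^\top A)^2$. The matrix $K_0$ is not observed, but
$$
K=K_0+\frac{\|\theta\|^2}{J}AA^\top+Ab^\top+bA^\top. \tag{2}
$$
The second term contributes equally to all weights with the same value of $w^\top A$. When $b$ is small, the data therefore tell us how the average errors of different weights compare.

To see the gain, suppose that a weight vector is at Euclidean distance $\delta\sqrt n$ from a valid one. This can add $n\delta^2$ to the average squared standardised error. After multiplication by $\lambda(K_0+\lambda I)^{-1}$, the same discrepancy adds at most a multiple of $\lambda\delta^2$. We may let $\lambda$ grow as slowly as we wish, so $\delta\to0$ is enough.

If $\hat g$ is consistent, then $A-\hat g(L)$ is close to the valid weight vector $u$. If only the outcome regressions are consistent, we must first construct such an approximation. The proposal does this without knowing which case holds.

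### 3.2 Proposal for tests and confidence intervals

Fix tuning parameters $\lambda>0$ and $B>0$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

1. Compute $a=A-\hat g(L)$, $R$ and $K$.

2. Let $\Omega=(I+K)^{-1}$. Write $\Omega_d$ for its diagonal part and $\Omega_o=\Omega-\Omega_d$. Let $\mathcal X$ be the set of vectors $\Omega_dy$ such that
$$
\|y\|_\infty\le B,\qquad |\hat g^\top\Omega_dy|\le\frac n\lambda,\qquad \min_{\gamma\in\mathbb R}\|\Omega_oy-\gamma\Omega A\|\le\lambda\|\Omega_o\|_F+\frac{\sqrt n}{\lambda}. \tag{3}
$$
This set is compact and convex, and contains zero. Let $x$ be the Euclidean projection of $a$ onto $\mathcal X$.

3. Let $w$ minimise $\lambda\|w-x\|^2+w^\top Kw$ subject to $w^\top A=x^\top A$.

4. With $M=\lambda(K+\lambda I)^{-1}$, compute
$$
\hat\theta_j=\frac{w^\top R_j}{x^\top A},\qquad
\hat\epsilon_j=MR_j-MA\,\frac{A^\top MR_j}{A^\top MA},\qquad
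\hat s_j^2=\frac{\sum_ix_i^2\hat\epsilon_{ij}^2}{(x^\top A)^2}.
$$
Report the interval $\hat\theta_j\pm\Phi^{-1}(1-\alpha/2)\hat s_j$ and the $p$-value $2\Phi(-|\hat\theta_j|/\hat s_j)$.

Step 2 is a second-order cone program and Step 3 is a linear system. Each is solved once for all outcomes. The set $\mathcal X$ nearly contains $u$, so Step 2 does no harm when $\hat g$ is consistent. When the outcome regressions are consistent, $\Omega_o$ is small, and the last constraint forces every member of $\mathcal X$ to be close to a vector that balances the errors $e_j$.

### 3.3 Connections with conditional independence testing

Under Assumption 1 below, $\theta_j=0$ holds exactly when $A$ and $Y_j$ are independent given $X$. With $w=a$, the numerator of $\hat\theta_j$ is that of the generalised covariance measure of Shah and Peters (2020). Our proposal is thus a version of their test for a large family of hypotheses. Their hardness theorem concerns a single hypothesis, and does not conflict with what follows.

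## 4. Theoretical results

### 4.1 Doubly robust inference without rates

**Assumption 1 (Model).** There are constants $c,C>0$, not depending on $n$, such that:

(a) given $X$, the variables $A,\epsilon_1,\dots,\epsilon_J$ are mutually independent, and $\mathbb E(\epsilon_j\mid X)=0$;

(b) $|A|$, $|\hat g|$, $|e_j|$ and $|\epsilon_j|$ are at most $C$;

(c) $\operatorname{var}(\epsilon_j\mid X)\ge c$ and $Pu^2\ge c$.

Throughout, $B$ is a constant with $B\ge2C(1+4C^2)$. We measure the alignment of the effects with the outcome residuals by
$$
\kappa=\frac nJ\Big\{P\Big(\sum_j\theta_jV_j\Big)^2\Big\}^{1/2}.
$$

**Assumption 2 (Many outcomes and unaligned effects).** $J/n\to\infty$ and $\kappa\to0$.

**Example 2 (Random effects).** Suppose that the $\theta_j$ are independent and centred, with average variance $\tau^2$. They may equal zero with high probability. Suppose also that they are independent of the nuisance functions, the error laws and the $\hat m_j$. This allows $\hat m_j$ to be fitted to unexposed individuals, or by any rule that is unchanged when a multiple of $A$ is added to $Y_j$. Then
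$$
\mathbb E\kappa^2\le4C^2n^2\tau^2/J .
$$
Assumption 2 therefore holds in probability if $J\gg n$ and $\tau=O(n^{-1/2})$. It also holds for effects of constant order if $J\gg n^2$.

For the outcome regressions, we need less than consistency. Define
$$
\delta_*^2=\inf_{q\ge0}\ \inf_{f_1,\dots,f_q}\Big\{\frac qn+\frac1J\sum_j\min_{\gamma\in\mathbb R^q}P\Big(e_j-\sum_k\gamma_kf_k\Big)^2\Big\},
$$
where the $f_k$ are square-integrable functions of $X$. Taking $q=0$ shows that $\delta_*\le\delta_m$.

**Assumption 3 (One consistent nuisance estimator).** $\min(\delta_g,\delta_*)\to0$.

If $\delta_g\to0$, then $\hat m_j$ may be any bounded function, and the outcomes may depend on $Z$ in any way. In that case $Z$ cannot be a strong confounder, because $\hat g$ depends on $L$ alone. If $\delta_*\to0$, then $\hat g$ may be any bounded function. The learners $\hat m_j$ may then also miss $o(n)$ latent factors, even confounding ones. Moreover, $\delta_*\to0$ whenever the $e_j$ lie in a fixed totally bounded subset of $L_2$, such as a Hölder ball on a cube with any positive smoothness.

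Under Assumptions 2 and 3,
$$
\rho=\min(\delta_g,\delta_*)+\kappa+(n/J)^{1/2}+n^{-1/2}\to0 .
$$
Let $T_j=(\hat\theta_j-\theta_j)/\hat s_j$. For $\mathcal S\subseteq\{1,\dots,J\}$, put
$$
\Delta(\mathcal S)=\sup_{t\in\mathbb R}\Big|\frac1J\sum_{j\in\mathcal S}\{1(T_j\le t)-\Phi(t)\}\Big| .
$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold, that $\lambda\to\infty$ and that $\lambda^2\rho\to0$. Then, for every nonrandom sequence of sets $\mathcal S$,*
$$
\Delta(\mathcal S)=o_P(1)\qquad\text{and}\qquad\Pr\Big\{\max_j\hat s_j\le\frac{8BC}{c\sqrt n}\Big\}\to1. \tag{4}
$$

The theorem holds along every sequence of laws and learners that meets its conditions. It is therefore uniform over all those for which $\rho$ is below a given sequence $o(\lambda^{-2})$. In particular, it applies to random learners and random effects if that bound holds with probability tending to one. The set $\mathcal S$ may depend on $P$. For instance, it may be the set of true null hypotheses.

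A suitable $\lambda$ exists however slowly $\rho$ vanishes. Part (iii) below shows that, up to any prescribed tolerance, $\lambda$ need not depend on the rate at all.

**Corollary 2.** *Parts (i) and (ii) hold under the conditions of Theorem 1.*

*(i) The fraction of the $J$ intervals that cover their targets converges in probability to $1-\alpha$.*

*(ii) Apply the procedure of Benjamini and Hochberg (1995) at level $\alpha$. For each $\eta>0$, the probability that it makes at least $\eta J$ discoveries with a false discovery proportion above $\alpha+\eta$ tends to zero.*

*(iii) For each $\eta>0$ there is a constant $\lambda$, depending only on $(\eta,c,C,B)$, such that along every sequence satisfying Assumptions 1–3,*
$$
\limsup_n\Pr\Big\{\Delta(\mathcal S)>\eta\ \text{ or }\ \max_j\hat s_j>\frac{8BC}{c\sqrt n}\Big\}\le\eta .
$$

### 4.2 Regularity and superefficiency

Dukes et al. (2024, Section 4.2) perturb the consistently estimated nuisance function by $n^{-1/2}$ and find that their limiting distribution shifts. Bounded perturbations of that size change $\delta_g$ and $\delta_*$ by only $O(n^{-1/2})$. Theorem 1 continues to apply so long as Assumption 1 and $\lambda^2\kappa\to0$ are preserved. This is so in Example 2 when $\lambda^2n\tau/\sqrt J\to0$ and the perturbations do not depend on the effects. Such paths therefore cause no shift on any nonvanishing fraction of the outcomes.

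Next we compare our estimator with an oracle that observes $X$ and knows $g$ and $m_j$. Its influence function is $u\epsilon_j/Pu^2$. For an array $(z_j)$, write $\langle z_j\rangle=(J^{-1}\sum_jz_j^2)^{1/2}$.

**Theorem 3.** *Suppose that the conditions of Theorem 1 hold and that $\lambda^2\delta_*\to0$.*

*(i) If $\delta_g\to0$, at any rate, then*
$$
\Big\langle\sqrt n(\hat\theta_j-\theta_j)-\frac{u^\top\epsilon_j}{\sqrt n\,Pu^2}\Big\rangle=o_P(1).
$$

*(ii) Suppose that $\operatorname{var}(\epsilon_j\mid X)=s_j^2$ does not depend on $X$. Then, whatever $\hat g$ is, and for each $\eta>0$, all but $o_P(J)$ outcomes satisfy $n\hat s_j^2\le s_j^2/Pu^2+\eta$.*

Consistency of both learners thus recovers the oracle expansion, with no condition on the product of their errors. Under homoscedasticity, a wrong exposure regression does not lengthen the intervals. Any shortening that it produces is still covered by the uniform guarantee of Theorem 1.

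### 4.3 Results on the number of outcomes

With fewer outcomes or larger effects, a rate is needed. It can still be much weaker than the product rate.

**Theorem 4.** *Suppose that Assumption 1 holds, and replace Step 2 by $x=a$. If*
$$
1+\kappa^2+n/J\ \ll\ \lambda\ \ll\ \min(\delta_g^{-2},n),
$$
*then (4) holds, whatever the bounded functions $\hat m_j$ are.*

In Example 2 with $\tau=O(n^{-1/2})$ and $J\to\infty$, such a $\lambda$ exists if $\delta_g^2=o\{\min(1,J/n)\}$. The usual requirement with inconsistent outcome regressions is $\delta_g^2=o(1/n)$.

If both learners fail, we do not claim valid intervals. The estimators nevertheless come arbitrarily close to the parametric rate.

**Proposition 5.** *Suppose that Assumption 1 holds, that $\lambda\to\infty$ and that $\lambda(\kappa+n^{-1/2})\to0$. Then the estimators of Section 3.2 satisfy $\langle\hat\theta_j-\theta_j\rangle=O_P\{(\lambda/n)^{1/2}\}$.*

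The following lower bound applies to every method.

**Theorem 6.** *Let $n,J\ge1$, $\tau>0$ and $d_g,d_m\in(0,1]$, and put $d=d_gd_m$. There is a prior on laws with the following properties.*

- *The $\theta_j$ are independent $N(0,\tau^2)$ variables, independent of the nuisance functions.*
- *Every law in the support satisfies Assumption 1 with $X=L$, $\hat g=\hat m_j=0$, $c=1/2$ and $C=1$. It has $\delta_g\le d_g$ and $\delta_m\le d_m$.*
- *For every $j$ and every estimator $\tilde\theta_j$,*
$$
\Pr\Big\{|\tilde\theta_j-\theta_j|\ge\tfrac1{18}\min\big(\tau,\ d,\ (d\tau)^{1/2}J^{-1/4}\big)\Big\}\ge0.15 .
$$

Suppose that $n\tau^2\to\infty$, so that the trivial estimator zero does not have the parametric rate. By Theorem 6, that rate is attainable only if
$$
d_gd_m\,\min\big(\sqrt n,\ n\tau/\sqrt J\big)=O(1).
$$
If $J\ll n^2\tau^2$, this fails for some $d_g,d_m\to0$. So even consistency of *both* learners is then insufficient. If $J\gg n^2\tau^2$, Theorem 1 shows that consistency of *either* is sufficient. The threshold in Example 2 is therefore of the right order.

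Now suppose also that $n\tau^2\ll J\le n^2\tau^2$ and $d_m=1$. Theorem 4 needs $\delta_gn\tau/\sqrt J\to0$, and Theorem 6 shows that this quantity must at least be bounded.

## 5. Discussion

We have shown that doubly robust inference can be based on consistency alone, uniformly and at the parametric rate, when enough outcomes share an exposure. The outcomes reveal the directions in which an error in the weights is costly. Once those directions are balanced, the remaining error enters with a factor $\lambda$ in place of $n$.

The results have several limits. They do not protect a prespecified outcome, unless it is exchangeable with the others, and so they leave the single-outcome question of Dukes et al. (2024) aside. The condition on $\kappa$ is an identifying assumption, for which we offer no check. It can fail when the effects follow the loadings of a dominant factor. Assumption 1 requires constant additive effects, bounded variables and errors that are conditionally independent of the exposure. Corollary 2(ii) does not cover very sparse discoveries. Finally, the theory is asymptotic, and we have not studied finite-sample performance or the practical choice of $\lambda$.

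## Appendix A. Preliminary results

Write $|v|_n=\|v\|/\sqrt n$, and use $\circ$ for the coordinatewise product. For any vector $v$,
$$
\langle n^{-1/2}v^\top V_j\rangle^2=v^\top K_0v/n .
$$
Let $\mathcal G$ be generated by the sample values of $X$ and of all the $\epsilon_j$. Given $\mathcal G$, the $u_i$ are independent and centred, with $|u_i|\le2C$ and variances $v_i\le C^2$. Hence, for any $\mathcal G$-measurable matrix $H$,
$$
\mathbb E(\|Hu\|^2\mid\mathcal G)\le C^2\|H\|_F^2. \tag{5}
$$
Also $u^\top A/n=Pu^2+O_P(n^{-1/2})$. Since $\mathbb E\|b\|^2=\kappa^2/n$, we have $\|b\|=O_P(\kappa/\sqrt n)$.

Put $M_0=\lambda(K_0+\lambda I)^{-1}$ and $t_j=M_0V_j$. We have $(K_0)_{ii}\le4C^2$, and diagonalising $K_0$ gives
$$
M_0K_0M_0\preceq\tfrac\lambda4I,\qquad M_0K_0M_0\preceq K_0,\qquad(I-M_0)^2\preceq I-M_0\preceq K_0/\lambda. \tag{6}
$$
By (2), $w$ minimises
$$
Q(w)=\lambda\|w-x\|^2+w^\top K_0w+2(x^\top A)\,b^\top w\quad\text{subject to }w^\top A=x^\top A. \tag{7}
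$$

**Lemma 7.** *Let $\lambda\to\infty$ and $\lambda/n\to0$. Then $A^\top(I-M_0)u=O_P(n/\lambda+\sqrt n)$ and $n/(A^\top M_0A)=O_P(1)$. Moreover, $\|\hat\epsilon_j\|\le2C\sqrt n$ for all $j$, and $\langle|\hat\epsilon_j-t_j|_n\rangle=o_P(1)$.*

*Proof.* By (6), the nonnegative variable $u^\top(I-M_0)u$ has mean $O(n/\lambda)$. By (5), $g^\top(I-M_0)u=O_P(\sqrt n)$. This proves the first claim, and shows that $A^\top M_0u=nPu^2+o_P(n)$. The second claim follows from $A^\top M_0A\ge(A^\top M_0u)^2/\|u\|^2$.

Let the columns of $N$ be an orthonormal basis for the complement of $A$. Then
$$
M-\frac{MAA^\top M}{A^\top MA}=\lambda N\{N^\top(K+\lambda I)N\}^{-1}N^\top .
$$
Since $N^\top R_j=N^\top V_j$, we may replace $(K,R_j)$ by $(K_0,V_j)$ in the definition of $\hat\epsilon_j$. The displayed matrix has norm at most one, so $\|\hat\epsilon_j\|\le\|V_j\|\le2C\sqrt n$. Finally, $\hat\epsilon_j=t_j-\beta_jM_0A$ with $\beta_j=A^\top t_j/(A^\top M_0A)$, and (6) gives $\langle\beta_j\rangle^2=O_P(\lambda/n)$. ∎

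Let $\Omega_0=(I+K_0)^{-1}$, with diagonal and off-diagonal parts $\Omega_{0d}$ and $\Omega_{0o}$. Let $\Omega_1=(I+K_0+Ab^\top+bA^\top)^{-1}$.

**Lemma 8.** *Let $\lambda\to\infty$ and $\lambda(\kappa+n^{-1/2})\to0$. With probability tending to one, $\Omega_1$ exists and $\Omega A$ is a positive multiple of $\Omega_1A$. We have $\|\Omega_1-\Omega_0\|=O_P(\kappa)$ and $\|\Omega-\Omega_0\|_F=O_P(1)$. Uniformly over $\|y\|_\infty\le B$,*
$$
|\Omega_dy-\Omega_{0d}y|_n+\min_\gamma|\Omega_oy-\Omega_{0o}y-\gamma\Omega_1A|_n=O_P(\kappa+n^{-1/2}). \tag{8}
$$
*The vector $x$ of Step 2 satisfies $\|x\|_\infty\le B$ and*
$$
|x-u|_n=O_P(\delta_g+\kappa+n^{-1/2}),\qquad 2x^\top A/n\ge|x|_n^2+Pu^2-o_P(1). \tag{9}
$$

*Proof.* The matrix $Ab^\top+bA^\top$ has rank at most two and norm $O_P(\kappa)$. Hence so does $\Omega_1-\Omega_0$, and $0\prec\Omega_1\preceq2I$ with probability tending to one. By (2) and the Sherman–Morrison formula, $\Omega A$ is a positive multiple of $\Omega_1A$, and $\Omega=\Omega_1-zz^\top$ for a multiple $z$ of $\Omega_1A$. Since $\Omega\succ0$, we have $\|z\|^2\le2$. This gives the Frobenius bound. It also gives (8), because $zz^\top y$ is parallel to $\Omega_1A$ and $\|z\circ z\circ y\|\le2B$.

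Set $y^0=\Omega_{0d}^{-1}u$ and $x^0=\Omega_dy^0$. We check that $y^0$ satisfies (3) with probability tending to one.

- Since $(\Omega_0)_{ii}\ge1/(1+4C^2)$, we have $\|y^0\|_\infty\le B$.
- By (8), $|x^0-u|_n=O_P(\kappa+n^{-1/2})$. Thus $\hat g^\top x^0=O_P(\kappa n+\sqrt n)=o_P(n/\lambda)$.
- By (5), $\|\Omega_{0o}y^0\|=O_P(1)\|\Omega_{0o}\|_F$, and $\|\Omega_{0o}\|_F\le\|\Omega_o\|_F+O_P(1)$. By (8), the minimum in (3) is at most $O_P(1)\|\Omega_o\|_F+O_P(\kappa\sqrt n+1)$.

On the event $x^0\in\mathcal X$, projection gives $\|x-x^0\|\le\|a-x^0\|$. As $|a-u|_n=O_P(\delta_g)$, the first part of (9) follows. We also have $\|a-x\|\le\|a-x^0\|$, so
$$
2a^\top x-\|x\|^2\ge2a^\top x^0-\|x^0\|^2=nPu^2+o_P(n).
$$
The second part follows from $|A^\top x-a^\top x|\le n/\lambda$. The bound on $\|x\|_\infty$ holds because $0<\Omega_{ii}\le1$. ∎

In every case below, $x^\top A\ge cn/4$ with probability tending to one. Lemma 7 then gives the second part of (4). On that event,
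$$
T_j=n^{-1/2}w^\top V_j/\hat\sigma_j,\qquad\text{where }\hat\sigma_j=|x\circ\hat\epsilon_j|_n .
$$

**Lemma 9.** *Suppose that $G_j$ and $\sigma_j$ satisfy the following conditions.*

*(a) $\langle G_j\rangle=O_P(1)$ and $\langle n^{-1/2}w^\top V_j-G_j\rangle=o_P(1)$.*

*(b) $\langle\hat\sigma_j-\sigma_j\rangle=o_P(1)$, and $\sigma_j\ge c_0$ for all but $o_P(J)$ indices, for some constant $c_0>0$.*

*(c) For each bounded $f$ with two bounded derivatives,*
$$
\frac1J\sum_{j\in\mathcal S,\ \sigma_j\ge c_0}\Big\{f(G_j/\sigma_j)-\int f\,d\Phi\Big\}=o_P(1).
$$

*Then $\Delta(\mathcal S)=o_P(1)$.*

*Proof.* By (a), (b) and Markov's inequality over $j$, for each $\eta>0$ we have $|T_j-G_j/\sigma_j|\le\eta$ for all but $o_P(J)$ indices. So (c) holds for $T_j$, summed over all of $\mathcal S$. Bounding indicators above and below by smooth functions gives convergence at each $t$. Monotonicity and the continuity of $\Phi$ make it uniform in $t$. ∎

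## Appendix B. Proof of Theorems 1 and 4

For Theorem 1, passing to subsequences lets us assume that either $\lambda^2\delta_g\to0$ or $\lambda^2\delta_*\to0$.

### B.1 When the exposure regression is consistent

We prove (4) for any data-dependent $x$ with $\|x\|_\infty\le B$ and $|x-u|_n=O_P(\delta)$, provided that
$$
\lambda\delta^2+\frac{1+\kappa^2+n/J}{\lambda}+\frac\lambda n\to0. \tag{10}
$$
Taking $x=a$ and $\delta=\delta_g$ gives Theorem 4. By (9), taking $\delta=\delta_g+\kappa+n^{-1/2}$ gives the first case of Theorem 1. Note that $x^\top A/n=Pu^2+o_P(1)$.

We apply Lemma 9 with $G_j=n^{-1/2}u^\top t_j$ and $\sigma_j^2=n^{-1}\sum_iv_it_{ij}^2$.

**Step 1: the numerator.** The first-order condition for (7) gives, for some scalar $\gamma$,
$$
w=M_0(u+z+\gamma A),\qquad z=x-u-(x^\top A)b/\lambda .
$$
Here $|z|_n=O_P(\delta+\kappa/\lambda)$. The constraint reads
$$
\gamma A^\top M_0A=A^\top(x-u)+A^\top(I-M_0)u-A^\top M_0z .
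$$
By Lemma 7, $\gamma=O_P\{\delta+(1+\kappa)/\lambda+n^{-1/2}\}$. Hence, by (6) and (10),
$$
\langle n^{-1/2}w^\top V_j-G_j\rangle^2\le\tfrac\lambda4|z+\gamma A|_n^2=o_P(1).
$$
By (5), $\langle G_j\rangle=O_P(1)$. This proves (a).

**Step 2: the denominator.** We have $|t_j|_n\le2C$. By (6), the $i$th row of $I-M_0$ has squared norm at most $4C^2/\lambda$. It follows, again using (6), that
$$
\max_{i,j}|t_{ij}|\le2C+4C^2(n/\lambda)^{1/2}=o(\sqrt n),\qquad\max_i\frac1J\sum_jt_{ij}^2\le4C^2. \tag{11}
$$
Therefore
$$
\big\langle\hat\sigma_j-|u\circ t_j|_n\big\rangle\le B\big\langle|\hat\epsilon_j-t_j|_n\big\rangle+2C|x-u|_n=o_P(1).
$$
Given $\mathcal G$, the variable $|u\circ t_j|_n^2$ has mean $\sigma_j^2$. By (11), its variance is $o(1)$ uniformly in $j$. Since $(\sqrt r-\sqrt s)^2\le|r-s|$, we obtain $\langle\hat\sigma_j-\sigma_j\rangle=o_P(1)$.

To bound $\sigma_j$ below, let $M^{(j)}=\lambda(K_0-V_jV_j^\top/J+\lambda I)^{-1}$. The Sherman–Morrison formula gives
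$$
t_j=\frac{M^{(j)}e_j+\epsilon_j-(I-M^{(j)})\epsilon_j}{1+V_j^\top M^{(j)}V_j/(\lambda J)} .
$$
The denominator is $1+O\{n/(\lambda J)\}=1+o(1)$.

Condition on the sample values of $X$ and on the errors of the other outcomes. Then $M^{(j)}$ is fixed, and $\epsilon_j$ has independent centred coordinates. As in (6), $\mathbb E|(I-M^{(j)})\epsilon_j|_n^2=O(1/\lambda)$. With $h=M^{(j)}e_j$, which has $|h|_n\le C$,
$$
\frac1n\sum_iv_i(h_i+\epsilon_{ij})^2\ge\frac1n\sum_iv_i\epsilon_{ij}^2+\frac2n\sum_iv_ih_i\epsilon_{ij}\ge c^2-O_P(n^{-1/2}).
$$
The last step uses Chebyshev's inequality and Assumption 1(c). These bounds are uniform in $j$. Hence $\max_j\Pr(\sigma_j<c/2)\to0$, and (b) holds with $c_0=c/2$.

**Step 3: the empirical distribution.** Condition on $\mathcal G$. Let $\mathcal S'=\{j\in\mathcal S:\sigma_j\ge c_0\}$ and
$$
F(u)=\frac1J\sum_{j\in\mathcal S'}\Big\{f(G_j/\sigma_j)-\int f\,d\Phi\Big\}.
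$$
By (11) and the Berry–Esseen theorem, $\mathbb E(F\mid\mathcal G)\to0$.

The gradient of $F$ is $(J\sqrt n)^{-1}M_0V\phi$, for a vector $\phi\in\mathbb R^J$ with bounded entries. By (6), $\|M_0V\|^2\le J\lambda/4$, so $\|\nabla F\|^2=O(\lambda/n)$. By (11), $|\partial_i^2F|=O(1/n)$. Resampling $u_i$ therefore changes $F$ by at most $4C|\partial_iF(u)|+O(1/n)$. The Efron–Stein inequality gives
$$
\operatorname{var}(F\mid\mathcal G)=O(\lambda/n+1/n)\to0 .
$$
This proves (c). ∎

### B.2 When the outcome regressions are consistent

Let $r=\delta_*+\kappa+(n/J)^{1/2}+n^{-1/2}$, so that $\lambda^2r\to0$. By (9), with probability tending to one, $x^\top A\ge cn/4$ and hence $|x|_n\ge c/(4C)$.

Let $E$ and $\Xi$ be the matrices with columns $e_j$ and $\epsilon_j$. Put $\Sigma=EE^\top/J$ and $s_{ij}^2=\operatorname{var}(\epsilon_j\mid X_i)$. Let $D$ be diagonal with $D_{ii}=J^{-1}\sum_js_{ij}^2$, and let $\Lambda=I+D$.

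**Step 1: the Gram matrix.** Condition on the sample values of $X$. The entries of $\Xi$ are then independent, centred and bounded. Let $\Pi$ project onto the row space of $E$, which has dimension at most $n$. We claim that
$$
\|\Xi\Xi^\top/J-D\|=O_P\{(n/J)^{1/2}\},\qquad\|\Xi\Pi\|=O_P(\sqrt n),\qquad\|(\epsilon_{ij}^2-s_{ij}^2)_{i,j}\|=O_P(\sqrt J). \tag{12}
$$
These follow from the standard net argument (Vershynin, 2018, Section 4.4). For a unit vector $v$, the variables $(v^\top\epsilon_j)^2$ are independent and sub-exponential. Bernstein's inequality and a $1/4$-net with at most $9^n$ points give the first bound. For the other two, each bilinear form in unit vectors is sub-Gaussian by Hoeffding's inequality, and the nets have at most $9^{2n}$ and $9^{n+J}$ pairs of points.

Since $|v^\top\Xi E^\top v|\le\|\Xi\Pi\|\,\|v\|\,\|E^\top v\|$, there is a $\zeta=O_P(r)$ such that
$$
|v^\top(K_0-D-\Sigma)v|\le\zeta\,v^\top(I+\Sigma)v\qquad\text{for all }v. \tag{13}
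$$
Hence $\Omega_*=(\Lambda+\Sigma)^{-1}$ satisfies $\|\Omega_0-\Omega_*\|=O_P(r)$.

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma$. By the definition of $\delta_*$, we can write $E=E_1+E_2$ with $\operatorname{rank}E_1\le q$ and $q+\mathbb E\|E_2\|_F^2/J\le n\delta_*^2+1$. The Eckart–Young theorem gives $\sum_{k>q}\mu_k\le\|E_2\|_F^2/J$. Thus
$$
\sum_k\min(1,\mu_k)=O_P(nr^2). \tag{14}
$$
The matrix
$$
\Lambda^{-1}-\Omega_*=\Lambda^{-1/2}\{I-(I+\Lambda^{-1/2}\Sigma\Lambda^{-1/2})^{-1}\}\Lambda^{-1/2}
$$
is positive semidefinite. As $\Lambda\succeq I$, its $k$th eigenvalue is at most $\min(1,\mu_k)$. It follows that
$$
\|\Omega_{0o}\|_F\le\|\Omega_0-\Lambda^{-1}\|_F=O_P(r\sqrt n). \tag{15}
$$
By Lemma 8, the right side of the last constraint in (3) is $O_P(\sqrt n/\lambda)$.

**Step 2: $x$ is close to a balancing vector.** Write $x=\Omega_dy$, where $y$ satisfies (3). By (8), for some scalar $\gamma$,
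$$
|\Omega_{0o}y-\gamma\Omega_1A|_n=O_P(1/\lambda).
$$
By (5) and (15), $|\Omega_{0o}u|_n=O_P(r)$. Taking the inner product with $u$ therefore gives $\gamma u^\top\Omega_1A=O_P(n/\lambda)$. On the other hand,
$$
u^\top\Omega_1A=u^\top\Omega_{0d}u+u^\top\Omega_{0o}u+u^\top\Omega_0g+O_P(\kappa n)\ge\frac{\|u\|^2}{1+4C^2}-o_P(n).
$$
So $\gamma=O_P(1/\lambda)$, and $|\Omega_{0o}y|_n=O_P(1/\lambda)$.

Put $x^*=\Omega_*y$. From (8) and $\Omega_{0d}=\Omega_0-\Omega_{0o}$, we get $|x-x^*|_n=O_P(1/\lambda)$. From (8), (15) and $\|y\|_\infty\le B$, we get $|x-\Lambda^{-1}y|_n=O_P(r)$. Since $\Sigma x^*=\Lambda(\Lambda^{-1}y-x^*)$, we conclude that
$$
|x-x^*|_n=O_P(1/\lambda),\qquad x^{*\top}\Sigma x^*=O_P(n/\lambda). \tag{16}
$$

**Step 3: the numerator.** Let $w^*=x^*+\gamma^*u$, where $\gamma^*=A^\top(x-x^*)/A^\top u=O_P(1/\lambda)$. This vector is feasible in (7). By (5), $u^\top\Sigma u=O_P(n)$. So (16) and (13) give
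$$
|w^*-x|_n=O_P(1/\lambda),\qquad w^{*\top}K_0w^*=w^{*\top}Dw^*+o_P(n).
$$
The inequality $Q(w)\le Q(w^*)$ now becomes
$$
\lambda\|w-x\|^2+w^\top K_0w\le w^{*\top}Dw^*+o_P(n)+O_P(\kappa\sqrt n)\,\|w-x\| .
$$
Dropping $w^\top K_0w$ shows that $|w-x|_n=O_P(\lambda^{-1/2})$. Retaining it and using (13) gives
$$
(1-\zeta)\,w^\top\Sigma w\le w^{*\top}Dw^*-w^\top Dw+o_P(n)=o_P(n).
$$
With $G_j=n^{-1/2}x^\top\epsilon_j$, (12) gives $\langle G_j\rangle=O_P(1)$ and
$$
\langle n^{-1/2}w^\top V_j-G_j\rangle\le(w^\top\Sigma w/n)^{1/2}+\|\Xi\Xi^\top/J\|^{1/2}|w-x|_n=o_P(1). \tag{17}
$$
This is condition (a) of Lemma 9.

**Step 4: the denominator.** By (13), $\Sigma\preceq2(I+K_0)$ with probability tending to one. Then (6) shows that the $k$th eigenvalue of $M_0\Sigma M_0$ is at most $\min(2+\lambda,\mu_k)$. Since $t_j-\epsilon_j=M_0e_j-(I-M_0)\epsilon_j$, (6), (12) and (14) give
$$
\big\langle|t_j-\epsilon_j|_n\big\rangle^2\le\frac2n\operatorname{tr}(M_0\Sigma M_0)+\frac2n\|\Xi\Xi^\top/J\|\operatorname{tr}(I-M_0)=O_P(\lambda r^2+1/\lambda).
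$$
Together with Lemma 7, this gives $\langle\hat\sigma_j-|x\circ\epsilon_j|_n\rangle=o_P(1)$.

Define $\sigma_j(v)^2=n^{-1}\sum_iv_i^2s_{ij}^2$ for $v\in\mathbb R^n$. The last bound in (12) gives $\langle|x\circ\epsilon_j|_n^2-\sigma_j(x)^2\rangle=O_P(n^{-1/2})$. Hence
$$
\langle\hat\sigma_j-\sigma_j(x)\rangle=o_P(1). \tag{18}
$$
Since $\sigma_j(x)^2\ge c|x|_n^2$, condition (b) holds with $\sigma_j=\sigma_j(x)$.

**Step 5: the empirical distribution.** The vector $x$ depends on the errors, so we argue uniformly over $\mathcal K=\{v:\|v\|_\infty\le B,\ |v|_n\ge c/(4C)\}$. Condition on the sample values of $X$, and let
$$
F(v)=\frac1J\sum_{j\in\mathcal S}\Big[f\Big\{\frac{v^\top\epsilon_j}{\sqrt n\,\sigma_j(v)}\Big\}-\int f\,d\Phi\Big].
$$
The Berry–Esseen theorem gives $\sup_{v\in\mathcal K}|\mathbb EF(v)|\to0$. The summands are independent, so Hoeffding's inequality gives
$$
\Pr\{|F(v)-\mathbb EF(v)|>\eta\}\le2\exp(-c_f\eta^2J)
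$$
for a constant $c_f>0$. The set $\mathcal K$ has an $\eta$-net in $|\cdot|_n$ with at most $(1+2B/\eta)^n$ points. As $J/n\to\infty$, the maximum of $|F|$ on this net is at most $2\eta$ with probability tending to one.

By (12), $\|\Xi\Xi^\top/J\|\le2C^2$ with probability tending to one. On that event,
$$
\langle n^{-1/2}(v-v')^\top\epsilon_j\rangle\le\sqrt2C|v-v'|_n,\qquad|\sigma_j(v)-\sigma_j(v')|\le C|v-v'|_n .
$$
The $\sigma_j(v)$ are bounded below on $\mathcal K$. So $F$ is Lipschitz on $\mathcal K$, with a constant that does not depend on $n$. Since $\eta$ is arbitrary, $\sup_{\mathcal K}|F|=o_P(1)$. This proves (c). ∎

## Appendix C. Proof of Corollary 2, Theorem 3 and Proposition 5

*Proof of Corollary 2.* Part (i) is (4) with $\mathcal S=\{1,\dots,J\}$.

For (ii), let $\mathcal S$ be the set of true nulls. By (4), the number of null $p$-values at most $t$ is at most $Jt+o_P(J)$, uniformly in $t$. If the procedure makes $k$ discoveries, its threshold is $\alpha k/J$. The false discovery proportion is then at most $\alpha+o_P(J)/k$.

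Suppose that (iii) fails for some $\eta$. Then each integer $\lambda$ has a sequence satisfying Assumptions 1–3 along which the probability exceeds $\eta$ infinitely often. For each $\lambda$, select such a term with $\rho\le\lambda^{-3}$, taking the sample sizes to be increasing. The resulting sequence contradicts Theorem 1. ∎

*Proof of Theorem 3.* The conditions of Section B.2 hold.

For (i), (9) gives $|x-u|_n=o_P(1)$. Hence $x^\top A/n=Pu^2+o_P(1)$ and, by (12), $\langle n^{-1/2}(x-u)^\top\epsilon_j\rangle=o_P(1)$. Now use (17) and $\hat\theta_j-\theta_j=w^\top V_j/x^\top A$.

For (ii), we have $\sigma_j(x)=s_j|x|_n$. By (9), $x^\top A/n\ge|x|_n(Pu^2)^{1/2}-o_P(1)$, and $|x|_n$ is bounded below with probability tending to one. The claim follows from (18) and $\sqrt n\hat s_j=\hat\sigma_j/(x^\top A/n)$. ∎

*Proof of Proposition 5.* The vector $w^*=(x^\top A/u^\top A)u$ is feasible in (7). By (5), $u^\top K_0u=O_P(n)$. So $Q(w)\le Q(w^*)$ gives
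$$
\lambda\|w-x\|^2+w^\top K_0w\le O_P(\lambda n)+O_P(\kappa\sqrt n)\|w-x\| .
$$
Thus $\|w-x\|=O_P(\sqrt n)$, and then $w^\top K_0w=O_P(\lambda n)$. Divide by $(x^\top A)^2$ and use (9). ∎

## Appendix D. Proof of Theorem 6

We hide a confounder in a covariate with many levels, a device used by Robins and Ritov (1997). Put
$$
q=\min\{J,\lceil d\sqrt J/\tau\rceil\},\qquad s=\min\Big\{\frac d{4\pi\sqrt q},\ \tau\Big(\frac q{2J}\Big)^{1/2}\Big\},\qquad\gamma=\frac{2s}{d_m}.
$$
We have $q\le2\max(1,d\sqrt J/\tau)$ and $q\ge\min(J,d\sqrt J/\tau)$. Hence
$$
s^2\ge\frac{1}{32\pi^2}\min\big(\tau^2,\ d^2,\ d\tau/\sqrt J\big).
$$
Since $32\pi^2<18^2$, it suffices to bound $\Pr(|\tilde\theta_j-\theta_j|\ge s)$ below.

**Step 1: a confounder that mimics the effects.** Divide the outcomes into $q$ groups, each of size at most $2J/q$. Let $k(j)$ be the group of outcome $j$. Draw independent uniform signs $\omega_1,\dots,\omega_q$.

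Let $A$ and the $\epsilon_j$ be independent uniform signs. Independently, let $\xi_1,\dots,\xi_q$ be independent with density $\cos^2(\pi z/2)$ on $[-1,1]$. Define
$$
U_k=\xi_k+\omega_k\gamma A,\qquad Y_j=\theta_jA+\tfrac12d_mU_{k(j)}+\epsilon_j .
$$
Then $Y_j=\nu_jA+\tfrac12d_m\xi_{k(j)}+\epsilon_j$, where $\nu_j=\theta_j+s\omega_{k(j)}$. The law of $(A,Y_1,\dots,Y_J)$ thus depends on $(\theta,\omega)$ only through $\nu$.

Let $p_\pm$ be the density of $U$ given $A=\pm1$, and let $\bar g(U)=\mathbb E(A\mid U)=(p_+-p_-)/(p_++p_-)$. The square root of the density of $\xi_k$ is absolutely continuous, and its derivative has squared $L_2$ norm $\pi^2/4$. The squared Hellinger distance is subadditive over products. Therefore
$$
\mathbb E\bar g(U)^2=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le q\pi^2\gamma^2\le\frac{d_g^2}4 .
$$

**Step 2: making the confounder a function of $L$.** Let $L$ be uniform on $\{1,\dots,N\}$. As part of the prior, draw $U(1),\dots,U(N)$ independently from the marginal law of $U$. Set
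$$
g(l)=\bar g\{U(l)\},\qquad m_j(l)=\tfrac12d_mU_{k(j)}(l).
$$
Given $L$, let $A$ be a sign with mean $g(L)$, and generate the outcomes from (1).

Since $|U_k|\le2$, we have $|m_j|\le d_m$. As $N\to\infty$, the prior probability that $Pg^2\le d_g^2/2$ tends to one. We condition the prior on this event, which does not involve $\theta$. Then $Pu^2\ge1/2$, and the first two properties in the theorem hold.

Before this conditioning, and given that the $L_i$ are distinct, the pairs $(U(L_i),A_i)$ are independent copies of $(U,A)$. They are also independent of the $L_i$. A tie has probability at most $n^2/N$. So, for large $N$, the joint law of $(\theta,\omega)$ and the data is within $0.008$ in total variation of a law under which the data depend on $(\theta,\omega)$ only through $\nu$.

**Step 3: the testing bound.** Work under that law, and reveal $\nu$. If $|\tilde\theta_j-\theta_j|<s$, then the sign of $\nu_j-\tilde\theta_j$ equals $\omega_{k(j)}$. Given $\omega$, the $\nu_j$ are independent $N(s\omega_{k(j)},\tau^2)$ variables. Any guess of $\omega_{k(j)}$ is therefore wrong with probability at least
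$$
\Phi\big\{-s(2J/q)^{1/2}/\tau\big\}\ge\Phi(-1)>0.158 .
$$
Subtracting $0.008$ completes the proof. ∎
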